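# How Much Learning Rate Decay Can Multilayer Lookahead Replace?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer Lookahead (Pushkin and Barba, 2021) nests the Lookahead optimizer inside itself. Experiments suggest that its layers can stand in for learning rate decay, yet the guarantees given with it are best when the layers are switched off. We determine how much the layers can gain on streaming least squares with a constant learning rate. With $T$ samples and condition number $T^\beta$, the best loss over all depths and parameters is

$$T^{-1+\log_2(1+(2^\beta-1)^2)}$$

up to logarithmic factors. For every $0<\beta<1$, this is polynomially better than SGD or Lookahead, and polynomially worse than learning rate decay. At fixed depth, each layer asymptotically halves the optimal loss. When the horizon is unknown and the depth may grow, the optimal rate is $T^{-1}\exp\big((2\sqrt2+o(1))\sqrt{\ln T\ln\ln T}\big)$.

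## 1 INTRODUCTION

SGD with a constant learning rate stops improving at a level set by the gradient noise. The usual remedies are to decay the learning rate or to average the iterates. Lookahead (Zhang et al., 2019) offers a third: after every $k$ steps, it keeps only a fraction $\alpha$ of the displacement. Chavdarova et al. (2021) considered nesting this operation twice, and Pushkin and Barba (2021) studied arbitrary depth under the name *Multilayer Lookahead*.

In the experiments of Pushkin and Barba, deeper versions come close to their final accuracy before the learning rate is first reduced. The authors therefore propose the method for settings, such as streaming, where decay cannot be scheduled. Their convergence theory does not account for this effect. It extends the analysis of Wang et al. (2020) to two layers, and their Claim 1 shows that the resulting bound is smallest for plain SGD. Their linear rate also worsens with each layer.

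More is known about one layer. Zhang et al. (2019) compute its stationary variance on noisy quadratics and compare its speed with SGD by simulation. Li and Lei (2025) prove optimization and generalization bounds. Agarwala (2026) shows that an outer step larger than one can improve on the asymptotic linear rate of tuned SGD. These results do not say what depth can achieve.

We answer this question for least squares, where the value of decay is well understood. For condition number $\kappa$, Ge et al. (2019) show that the last iterate of SGD has loss $\Omega(\kappa/T)$ under polynomial decay. Step decay achieves $O(\ln T/T)$, apart from an exponentially decaying initial error. We locate Multilayer Lookahead between these two rates, with matching upper and lower bounds:

1) We prove a lower bound, on a single instance, for all depths, learning rates, loop lengths and synchronization parameters.

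2) We match it up to logarithmic factors using the same parameters in every layer. To our knowledge, this is the first polynomial improvement of Multilayer Lookahead over tuned SGD and Lookahead on least squares. We also show that such an improvement needs depth of order $\ln T$.

3) For each fixed depth, we find the optimal loss together with its leading constant.

4) For an unknown horizon, we show that a growing number of layers gives the rate $T^{-1+o(1)}$ with a constant learning rate. We determine the $o(1)$ to first order.

## 2 METHOD

Fix a learning rate $\gamma>0$, integers $k_j\ge1$ and synchronization parameters $\alpha_j\in(0,1]$. Algorithm 1 defines a *round of level $j$*. Each call to $g$ returns a fresh stochastic gradient.

**Algorithm 1** One round of Multilayer Lookahead

```
Round(j, y):
    if j = 0: return y − γ g(y)
    x ← y
    repeat k_j times: x ← Round(j−1, x)
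    return (1 − α_j) y + α_j x
```

The method with $n$ layers performs $R$ rounds of level $n$ from $x_0$ and outputs the resulting outer weights. It uses $RK_n$ gradients, where $K_n=k_1\cdots k_n$ and $K_0=1$. The case $n=0$ is SGD, and $n=1$ is Lookahead.

## 3 CONVERGENCE ANALYSIS

We consider objectives on $\mathbb R^d$, $d\ge2$, of the form

$$f(x)=\tfrac12(x-x^*)^\top H(x-x^*),\qquad \lambda_{\min}(H)=\mu>0,\quad \lambda_{\max}(H)\le L,\quad f(x_0)\le\Delta. \tag{1}$$

Put $\kappa=L/\mu$. The stochastic gradient is $g(x)=\nabla f(x)+\xi$, where, conditionally on the past,

$$\mathbb E[\xi]=0,\qquad \mathbb E[\xi\xi^\top]\preceq(\sigma^2+\rho f(x))H. \tag{2}$$

Additive noise $\mathcal N(0,\sigma^2H)$ satisfies (2) with $\rho=0$. Linear regression with features $\mathcal N(0,H)$ and independent label noise of variance $\sigma^2$ satisfies it with $\rho=4$.

The *loss* of a method is the expectation of $f$ at its output. Let $\mathcal E_n(T,\kappa)$ be the infimum of the worst-case loss under (1)–(2), over all parameter choices with at most $n$ layers and at most $T$ gradients. Let $\mathcal E_\infty=\inf_n\mathcal E_n$. In asymptotic statements, $d$, $\rho\ge0$ and $\sigma,\Delta>0$ are fixed.

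Like Ge et al. (2019), we obtain lower bounds from a problem with two curvatures. The *hard instance* has $H=\operatorname{diag}(\mu,L,\dots,L)$, and each of its first two coordinates contributes $\Delta/2$ to $f(x_0)$. Its noise is any noise satisfying (2) whose conditional covariance is also at least $\sigma^2H$. Both examples above have this last property. Since the instance does not depend on the parameters, the lower bounds hold even when tuning uses full knowledge of the problem.

Define

$$A_k(p)=\frac{1-p^k}{1-p},\qquad B_k(p)=A_k(p^2).$$

For integer $k$ these are polynomials in $p$. For real $k>1$, the function $A_k$ increases from $1$ to $k$ on $(0,1)$. Hence, for $1<\kappa<T$ and real $N>0$, we can define

$$V_N(T,\kappa)=\left(\frac{B_k(u)}{A_k(u)^2}\right)^{N},\quad\text{where } k=T^{1/N},\ \ u\in(0,1),\ \ A_k(u)^N=\frac T\kappa. \tag{3}$$

**Theorem 1.** Let $6\le\kappa<T$ and $N\ge\min\{n+1,\log_2T\}$. On the hard instance, every parameter choice with at most $n$ layers and at most $T$ gradients has loss at least

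$$\min\left\{\frac{\Delta}{200},\ \frac25\,\sigma^2(d-1)\,V_N(T,\kappa)\right\}.$$

The same function appears in the upper bound.

**Theorem 2.** Let $n\ge1$ and $k\ge2$ be integers. Let $\Lambda\ge\max\{L,2\rho\operatorname{tr}H\}$, and suppose that $\bar\kappa=\Lambda/\mu$ lies in $(1,k^n)$. In every layer use loop length $k$ and $\alpha=\bar\kappa^{1/n}/k$. Set $\gamma=(1-u)/\Lambda$, where $u\in(0,1)$ solves $A_k(u)=1/\alpha$. Under (1)–(2), the loss after $R$ rounds is at most

$$\Delta e^{-R(1-u)/3}+2\sigma^2d\,V_n(k^n,\bar\kappa).$$

Appendix A.1 contains the proofs for this section. Together, the two theorems give the optimal exponent.

**Corollary 1.** Write $\kappa=T^\beta$. As $T\to\infty$, uniformly over $6\le\kappa<T$,

$$\mathcal E_\infty(T,\kappa)=T^{-1+\log_2(1+(2^\beta-1)^2)}\,e^{O(\ln\ln T)}.$$

Loops of length two attain this bound.

**Corollary 2.** Fix $\beta\in(0,1)$ and let $\kappa=T^\beta$.

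(a) If $n=o(\ln T)$, then $\mathcal E_n(T,\kappa)=T^{-(1-\beta)+o(1)}$.

(b) If $n=\lfloor\log_kT\rfloor$ for a fixed integer $k\ge2$, then $\mathcal E_n(T,\kappa)=T^{-\psi+o(1)}$, where

$$\psi=1-\beta+\log_k\frac{1+u}{1+u^k},\qquad u\in(0,1),\quad A_k(u)=k^{1-\beta}.$$

For example, when $\kappa=\sqrt T$ the exponents are as follows.

| Method | Exponent of $1/T$ |
|---|---|
| SGD, Lookahead, or $o(\ln T)$ layers | $0.5$ |
| $\lfloor\log_5T\rfloor$ layers | $\approx0.745$ |
| Unrestricted depth | $\approx0.772$ |
| SGD with step decay (Ge et al., 2019) | $1$ |

At fixed depth, the layers affect the constant instead.

**Theorem 3.** Fix $n\ge0$. If $\kappa\to\infty$ and $T/\kappa\to\infty$, then

$$\mathcal E_n(T,\kappa)=(1+o(1))\,\frac{\sigma^2(d-1)}{2^{\,n+3}}\cdot\frac{\kappa}{T}\ln\frac T\kappa .$$

We add three comments. First, every gradient enters the output with the same coefficient $\gamma\alpha_1\cdots\alpha_n$, as Pushkin and Barba (2021) observe for two layers. Progress in the flat direction requires this coefficient to be large, and SGD then averages only about $T/\kappa$ samples in the sharp directions. A layer can at most double this effective sample size. Only $\log_2T$ nontrivial layers fit in the budget, and short loops gain less than a factor of two. Corollary 1 expresses the balance between these effects.

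Second, the layers reach the loss $1/T$ up to a power of $\ln T$ exactly when $\ln\kappa=O(\sqrt{\ln T\ln\ln T})$. This follows from $\log_2(1+(2^\beta-1)^2)=\Theta(\beta^2)$.

Finally, tuning each layer separately improves $\mathcal E_\infty$ by at most logarithmic factors. This agrees with the experimental finding of Pushkin and Barba that equal synchronization parameters perform nearly best.

## 4 STREAMING ANALYSIS

We now fix the problem and ask for one choice of parameters that works for all horizons.

### 4.1 Previous Results

On least squares, averaging the iterates of constant-step SGD gives loss $O(1/t)$ at every time $t$ (Bach and Moulines, 2013). Li and Gu (2025) analyze exponential averages, and Meterez et al. (2026) study horizon-free schedules combined with averaging. In these methods the average does not affect the trajectory. In Lookahead it does, because the inner weights are reset to it. With fixed parameters and fixed depth, the loss on the hard instance stays bounded away from zero, so the depth has to grow.

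### 4.2 The Optimal Rate for an Unknown Horizon

A *stack* consists of a learning rate $\gamma<1/L$ and infinite sequences $k_j\ge2$ and $\alpha_j\in(0,1]$. Once it has performed $k_{n+1}$ rounds of level $n$ from $x_0$, it synchronizes with $x_0$, which completes the first round of level $n+1$. It then continues at that level. At time $t$, at most $\log_2t$ layers have been used.

For $n\ge0$ and $1\le r\le k_{n+1}$, the *checkpoint* $(n,r)$ is the result of the first $r$ rounds of level $n$. It is available at time $rK_n$. Let $\mathcal L(t)$ be the smallest loss of a checkpoint available by time $t$, and put $F(s)=\sqrt{s\ln s}$.

**Theorem 4.**

(a) On the hard instance, every stack satisfies

$$\limsup_{t\to\infty}\frac{\ln(t\,\mathcal L(t))}{\sqrt{\ln t\,\ln\ln t}}\ge2\sqrt2 .$$

(b) Let $\gamma<1/\max\{L,2\rho\operatorname{tr}H\}$, and set

$$k_1=16,\qquad k_{j+1}=\left\lceil e^{\sqrt2F(\ln K_j)}\right\rceil,\qquad \alpha_j=\frac{\ln K_{j+1}}{k_{j+1}}.$$

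On every instance of (1)–(2), the latest checkpoint of the form $(j,k_{j+1})$ available at time $t$ has loss at most

$$\frac1t\exp\left((2\sqrt2+o(1))\sqrt{\ln t\,\ln\ln t}\right).$$

The proof is in Appendix A.2. The parameters in (b) use neither the horizon nor $\mu$, $\sigma$ or $\Delta$, although the $o(1)$ term depends on the instance and on $\gamma$. By (a), every stack falls behind iterate averaging by more than any power of $\ln t$ at infinitely many times.

## 5 CONCLUSION

On least squares, the layers of Multilayer Lookahead recover a definite part of the benefit of learning rate decay. A fixed number of layers gains a factor of two each, and logarithmic depth gains a power of $T$. When $\kappa=T^\beta$ with $0<\beta<1$, no depth closes the remaining gap. On a fixed problem with unknown horizon, the gap is subpolynomial but cannot be made polylogarithmic.

These results concern the outer weights, with plain SGD as the inner optimizer and $\alpha_j\le1$. The upper bounds use the quadratic form of the objective. We do not address inner momentum or upper bounds for non-quadratic objectives.

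## A MISSING PROOFS

### A.1 Proofs for Section 3

We first express the loss through scalar recursions. We then prove the inequality behind Theorem 1 (Lemma 8) and derive the stated results.

Take $x^*=0$ and work in an eigenbasis of $H$. Sums over $\lambda$ run over its eigenvalues with multiplicity. For a finite run, put $k_{n+1}=R$ and $\alpha_{n+1}=1$, so that the whole run is one round of level $n+1$. For $\lambda>0$ define

$$p_0=1-\gamma\lambda,\qquad p_j=1-\alpha_j+\alpha_jp_{j-1}^{k_j},\qquad q_j=1-p_j,$$

$$a_j=A_{k_j}(p_{j-1}),\qquad b_j=B_{k_j}(p_{j-1}),\qquad W_j=(\gamma\lambda)^2\prod_{i\le j}\alpha_i^2b_i .$$

Since $q_j=\alpha_ja_jq_{j-1}$, we have

$$q_j=\gamma\lambda\prod_{i\le j}\alpha_ia_i,\qquad\text{and}\qquad W_j=q_j^2\prod_{i\le j}\frac{b_i}{a_i^2}\ \text{ if } q_j\neq0. \tag{4}$$

For $p=e^{-s}\in(0,1)$ and real $k\ge1$,

$$\frac{B_k(p)}{A_k(p)}=\frac{1+p^k}{1+p}\in\left[\tfrac12,1\right],\qquad \frac{B_k(p)}{A_k(p)^2}=\frac{\tanh(s/2)}{\tanh(ks/2)}. \tag{5}$$

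The second ratio is nonincreasing in $p$, because its logarithmic derivative in $s$ is $1/\sinh s-k/\sinh(ks)\ge0$.

On the range $0<\gamma\lambda<1$, every $p_j$ lies in $(0,1)$ and decreases with $\lambda$. On this range, (4) and (5) show that $W_j$ is nondecreasing in $\lambda$ and that

$$W_j=\gamma\lambda\,\alpha_1\cdots\alpha_j\,q_j\prod_{i\le j}\frac{b_i}{a_i}\ \le\ \gamma\lambda\,\alpha_1\cdots\alpha_j\,q_j. \tag{6}$$

#### A.1.1 Auxiliary Lemmas

The *noise level* of a part of the run is the maximum of $\sigma^2+\rho\,\mathbb Ef(x_t)$ over its query points $x_t$.

**Lemma 5.** A round of level $j$ multiplies the expected loss in a coordinate with eigenvalue $\lambda$ by $p_j^2$, and adds a noise term. If the round has noise level $S$, this term is at most $SW_j/2$. On the hard instance it is at least $\sigma^2W_j/2$.

*Proof.* We claim that the round maps the coordinate $x$ to $p_jx-\sum_tw_t\xi_t$, with deterministic weights satisfying $\lambda^2\sum_tw_t^2=W_j$. This is clear for $j=0$. At level $j$, the noise from the $k_j$ inner rounds is multiplied by $\alpha_jp_{j-1}^i$ for $0\le i<k_j$. The sum of squared weights is therefore multiplied by $\alpha_j^2b_j$, which proves the claim.

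By (2), the $\xi_t$ are uncorrelated with each other and with $x$. The noise term is thus $\frac\lambda2\sum_tw_t^2\,\mathbb E\xi_t^2$. Finally, $\mathbb E\xi_t^2\le\lambda S$ in general, and $\mathbb E\xi_t^2\ge\lambda\sigma^2$ on the hard instance. ∎

**Lemma 6.** Suppose that $\gamma L<1$ and $\varepsilon=\frac12\rho\gamma\operatorname{tr}H<1$. Any finite sequence of rounds started at a possibly random point $z$ has noise level

$$S\le\frac{\sigma^2+\rho\,\mathbb Ef(z)}{1-\varepsilon}.$$

*Proof.* In each coordinate, every vector computed has the form $cz-\sum_tw_t\xi_t$, where

$$c\ge0,\qquad 0\le w_t\le\gamma,\qquad c+\lambda\sum_tw_t=1.$$

Indeed, both SGD steps and convex combinations preserve these conditions. They imply $c\le1$ and $\lambda^2\sum_tw_t^2\le\gamma\lambda$. Hence every query satisfies $\mathbb Ef(x_t)\le\mathbb Ef(z)+\frac12S\gamma\operatorname{tr}H$, and so $S\le\sigma^2+\rho\,\mathbb Ef(z)+\varepsilon S$. By (2) and induction on time, $S$ is finite, and we can rearrange. ∎

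The next lemma covers all learning rates, including those for which the inner SGD is unstable.

**Lemma 7.** Let $\kappa>3$ and $0<\delta<1$. Suppose that a run with at most $T$ gradients has loss $E\le\Delta\delta^2/2$ on the hard instance. Then all $a_j(L)$ are positive, and there is a set $J\subseteq\{1,\dots,n+1\}$ with

$$\prod_{j\in J}a_j(L)\le\frac{(1+\delta)T}{(\kappa-3)\ln(1/\delta)},\qquad E\ge\frac{\sigma^2(d-1)(1-\delta)^2}{2}\prod_{j\in J}\frac{b_j(L)}{a_j(L)^2}.$$

*Proof.* Lemma 5 gives $|p_{n+1}(\lambda)|\le\delta$ for $\lambda\in\{\mu,L\}$. If some $p_j$ were at least $1$, all later ones would be too. So all $q_j$ and $a_j$ are positive at both eigenvalues.

Let $i\ge0$ be the first index with $q_i(L)\le3$, and put $J=\{i+1,\dots,n+1\}$. We show by induction that

$$q_j(\mu)\le q_j(L)/\kappa\quad(0\le j\le i),\qquad b_j(L)\ge a_j(L)^2\quad(1\le j\le i). \tag{7}$$

The case $j=0$ is an equality. For $1\le j\le i$, put $P=-p_{j-1}(L)>2$ and $k=k_j$. Since $p_j(L)<1$, the number $k$ is odd. Therefore

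$$a_j(L)=A_k(-P)=\frac{1+P^k}{1+P}=1+(P-1)(P+P^3+\dots+P^{k-2}),$$

where the last sum is empty for $k=1$. This expression is nondecreasing for $P\ge1$, and it is at least $k$ for $P\ge2$.

By the induction hypothesis, $p_{j-1}(\mu)\in[-P,1)$. Since $A_k\le k$ on $[-1,1]$, we get $a_j(\mu)\le a_j(L)$, which proves the first inequality in (7). The second follows from $a_j(L)\le P^{k-1}$ and $b_j(L)\ge P^{2(k-1)}$.

By Lemma 5, $E\ge\sigma^2(d-1)W_{n+1}(L)/2$. Together with (4), (7) and $q_{n+1}(L)\ge1-\delta$, this gives the stated bound on $E$.

For the other bound, put $q=q_i(L)\le3$ and $\bar\alpha=\prod_{j\in J}\alpha_j$. By (7), $p_i(\mu)\ge1-q/\kappa>0$. The weighted AM–GM inequality gives $p_j(\mu)\ge p_{j-1}(\mu)^{\alpha_jk_j}$ for $j\in J$. Thus

$$\delta\ge p_{n+1}(\mu)\ge(1-q/\kappa)^{\bar\alpha T}\ge\exp\left(-\frac{\bar\alpha qT}{\kappa-3}\right).$$

So $\bar\alpha q\ge(\kappa-3)\ln(1/\delta)/T$. It remains to use $\bar\alpha q\prod_{j\in J}a_j(L)=q_{n+1}(L)\le1+\delta$. ∎

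#### A.1.2 Main Lemma

**Lemma 8 (Main lemma).** Let $1<\kappa<T$ and $N>0$. Let $m_j$ be finitely many positive integers with product at most $T$, of which at most $N$ exceed $1$. Let $x_j$ be real numbers such that $A_{m_j}(x_j)>0$ and $\prod_jA_{m_j}(x_j)\le T/\kappa$. Then

$$\prod_j\frac{B_{m_j}(x_j)}{A_{m_j}(x_j)^2}\ge V_N(T,\kappa).$$

*Proof.* Let $\varphi(t)=t/(e^t-1)$, and for a parameter $\theta$ let $\ell(t)=\theta\varphi(t)-\varphi(2t)$. Since $\varphi(t)/t$ is the derivative of $\ln(1-e^{-t})$, for $s>0$ and real $m\ge1$ we have

$$\theta\ln A_m(e^{-s})-\ln B_m(e^{-s})=\int_s^{ms}\ell(t)\,\frac{dt}t. \tag{8}$$

We first study the shape of $\ell$. The substitution $z=e^y$ and partial fractions give

$$\int_{\mathbb R}\frac{e^{2y}\,dy}{(e^t+e^y)(1+e^y)^2}=\frac{te^t-e^t+1}{(e^t-1)^2}=-\varphi'(t).$$

The integrand is positive, decreasing in $t$, and log-concave in $(t,y)$. By the theorem of Prékopa (1973), integrating a log-concave function over one variable gives a log-concave function. Hence $h=\ln(-\varphi')$ is concave and decreasing. It follows that

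$$r(t)=\frac{2\varphi'(2t)}{\varphi'(t)}$$

takes values in $(0,2]$ for $t>0$. It is also nonincreasing, because $(\ln r)'=2h'(2t)-h'(t)\le h'(t)\le0$.

Take $k$ and $u$ from (3), and put $s_0=-\ln u$. Choose

$$\theta=\frac{\varphi(2s_0)-\varphi(2ks_0)}{\varphi(s_0)-\varphi(ks_0)},$$

so that $\ell(s_0)=\ell(ks_0)$. Call this common value $c$. By Cauchy's mean value theorem, $\theta=r(t_0)\in(0,2]$ for some $t_0\in(s_0,ks_0)$.

Since $\ell'=|\varphi'|\,(r-\theta)$, the function $\ell$ is nondecreasing before $t_0$ and nonincreasing after it. Thus $\ell\ge c$ on $[s_0,ks_0]$ and $\ell\le c$ elsewhere. Also $c\ge0$, because $\ell(t)\to0$ as $t\to\infty$. The integral of $(\ell-c)\,dt/t$ over any interval is therefore at most

$$D=\int_{s_0}^{ks_0}(\ell(t)-c)\,\frac{dt}t\ge0.$$

By (8), for all integers $m\ge1$ and all $x\in(0,1)$,

$$|A_m(x)|^\theta\le e^Dm^cB_m(x),\qquad\text{while}\qquad A_k(u)^\theta=e^Dk^cB_k(u). \tag{9}$$

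The inequality in (9) extends to all real $x$. It holds on $[0,1]$ by continuity. For $x>1$, use $A_m(x)=x^{m-1}A_m(1/x)$, $B_m(x)=x^{2(m-1)}B_m(1/x)$ and $\theta\le2$. For $x<0$, use $|A_m(x)|\le A_m(|x|)$ and $B_m(x)=B_m(|x|)$.

Factors with $m_j=1$ have $A=B=1$. Applying (9) to the other factors, and using $c,D\ge0$ and $\theta\le2$, we obtain

$$\prod_j\frac{B_{m_j}(x_j)}{A_{m_j}(x_j)^2}\ge e^{-ND}\,T^{-c}\left(\frac T\kappa\right)^{\theta-2}=\left(\frac{B_k(u)}{A_k(u)^\theta}\right)^NA_k(u)^{N(\theta-2)}=V_N(T,\kappa).\qquad∎$$

#### A.1.3 Proofs of the Stated Results

*Proof of Theorem 1.* Suppose that the loss is at most $\Delta/200$, and apply Lemma 7 with $\delta=1/10$. Since $\kappa-3\ge\kappa/2$ and $2.2<\ln10$, we get $\prod_{j\in J}a_j(L)\le T/\kappa$. The numbers $k_j$, $j\in J$, have product at most $T$, so at most $\min\{n+1,\log_2T\}$ of them exceed $1$. Lemmas 7 and 8 now bound the loss below by $0.405\,\sigma^2(d-1)V_N(T,\kappa)$. ∎

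*Proof of Theorem 2.* Put $q_*=1-u$ and $V=V_n(k^n,\bar\kappa)$. Since $A_k(u)^n=k^n/\bar\kappa$, we have $V=(B_k(u)/A_k(u)^2)^n$.

For $1\le j\le n$ we have $q_j=\Phi(q_{j-1})$, where $\Phi(q)=\alpha(1-(1-q)^k)$. This map is increasing on $[0,1]$ and fixes $q_*$. As $q_0\le q_*$, it follows that $q_j\le q_*$ and $p_j\ge u$ for all $j\le n$. By (4)–(6),

$$W_n(\lambda)\le q_*^2V\qquad\text{and}\qquad W_n(\lambda)\le\gamma\lambda q_*. \tag{10}$$

To bound $q_n$ from below, we compare $\Phi$ with a fractional linear map. This device comes from the theory of branching processes (Agresti, 1974; Geiger and Kersting, 2001). With $p=1-q$,

$$\frac1{\Phi(q)}-\frac1{\alpha kq}=\frac1{\alpha k}\left(k-1-\frac{\sum_{i=0}^{k-1}ip^i}{\sum_{i=0}^{k-1}p^i}\right).$$

The last fraction is nondecreasing in $p$, since its derivative in $\ln p$ is a variance. So the left side is nondecreasing in $q$, and for $0<q\le q_*$,

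$$\frac1{\Phi(q)}-\frac1{q_*}\le\frac1{\alpha k}\left(\frac1q-\frac1{q_*}\right).$$

We have $(\alpha k)^n=\bar\kappa$ and $q_0\ge q_*/\bar\kappa$. Iterating $n$ times gives $q_n\ge q_*/2$, and hence $p_n^2\le1-\frac34q_*$, at every eigenvalue.

Let $f_r$ be the loss after $r$ rounds. Since $\rho\gamma\operatorname{tr}H\le\frac12$, Lemma 6 bounds the noise level of the next round by $\frac43(\sigma^2+\rho f_r)$. Lemma 5 and (10) give

$$f_{r+1}\le\left(1-\tfrac34q_*\right)f_r+\tfrac23\sigma^2dq_*^2V+\tfrac23\rho\gamma(\operatorname{tr}H)\,q_*f_r\le\left(1-\tfrac13q_*\right)f_r+\tfrac23\sigma^2dq_*^2V.$$

Therefore $f_R\le\Delta e^{-Rq_*/3}+2\sigma^2dq_*V$, and $q_*<1$. ∎

*Proof of Theorem 3.* Put $M=T/\kappa$.

For the lower bound, take $\delta=M^{-1/2}\ln M$. A loss above $\Delta\delta^2/2$ exceeds the claimed value for large $M$, so we may apply Lemma 7. For integer $k$ and every real $p$ we have $B_k(p)\ge|A_k(p)|/2$. This follows from (5) for $|p|<1$, and from a termwise comparison for $|p|\ge1$. Since $|J|\le n+1$, the loss is at least

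$$\frac{\sigma^2(d-1)(1-\delta)^2}{2^{\,n+2}}\cdot\frac{(\kappa-3)\ln(1/\delta)}{(1+\delta)T}.$$

This is the claimed bound, because $\ln(1/\delta)\sim\frac12\ln M$.

For the upper bound, fix $\zeta>0$ and put

$$w=\frac{(1+\zeta)\ln M}{2M},\qquad \alpha=w^{1/(n+1)},\qquad m=\kappa^{1/(n+1)}.$$

Use $\gamma=\alpha/L$. For $j\le n$ use $\alpha_j=\alpha$ and $k_j=k=\lceil m/\alpha\rceil$, and take $R=\lfloor T/k^n\rfloor$. Note that $\alpha\to0$ and that $\nu=(m+1)^n/\kappa\to0$.

Consider first the eigenvalue $\mu$. For $1\le j\le n$, we have $kq_{j-1}(\mu)\le(\alpha k)^j/\kappa\le\nu$, so $a_j(\mu)\sim k$. Thus $q_n(\mu)\sim wk^n/\kappa\le\nu$. Since $wT/\kappa\to\infty$, we get $T/k^n\to\infty$ and $Rq_n(\mu)\sim wM$. For large $M$ and $\kappa$, it follows that

$$p_n(\lambda)^{2R}\le p_n(\mu)^{2R}\le1/M\qquad(\mu\le\lambda\le L). \tag{11}$$

At $\lambda=L$, induction gives $q_j\in[\alpha/2,\alpha]$ for $j\le n$, with $p_{j-1}^k\le e^{-m/2}\to0$ at each step. By (5) and (11), $b_j(L)/a_j(L)\to\frac12$ for all $j\le n+1$. Now (6) gives $W_{n+1}(L)\sim2^{-n-1}w$ and $W_{n+1}(\mu)\le w/\kappa$. By monotonicity in $\lambda$,

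$$\sum_\lambda W_{n+1}(\lambda)\le(d-1+o(1))\,2^{-n-1}w. \tag{12}$$

It remains to control the noise level. Let $f_r$ be the loss after $r$ rounds, and let $S_r$ be the noise level of the next round. By Lemma 5,

$$f_r\le\Delta p_n(\mu)^{2r}+\frac12\sum_\lambda\sum_{i<r}S_i\,W_n\,p_n^{2(r-1-i)},\qquad\text{and}\qquad W_{n+1}=W_n\sum_{i<R}p_n^{2i}.$$

In Lemma 6 we have $\varepsilon\le\rho d\alpha/2\to0$. Applying that lemma from $x_0$ shows that all $S_i$ are $O(1)$. By (11) and (12), $f_r=o(1)$ uniformly over $R/2\le r\le R$. A second application gives $S_r\le\sigma^2+o(1)$ for $r\ge R/2$.

In the bound for $f_R$, the terms with $i<R/2$ total $O\big(p_n(\mu)^{R-1}w\big)=o(w)$. Also $\Delta/M=o(w)$. Hence

$$f_R\le(1+o(1))\,\sigma^2(d-1)\,2^{-n-2}w,$$

uniformly over the class. Letting $\zeta\to0$ completes the proof. ∎

*Proof of Corollary 1.* Take $N=\log_2T$ in (3). Then $k=2$ and $1+u=2^{1-\beta}$, so

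$$V:=V_N(T,\kappa)=\left(\frac{1+(2^\beta-1)^2}{2}\right)^{\log_2T}.$$

This is the stated power of $T$, and $\max\{1/T,(\kappa/T)^2\}\le V\le1$. Theorem 1 gives the lower bound.

For the upper bound, take

$$\Lambda=(1+2\rho d)L,\qquad R=\lceil\ln^3T\rceil,\qquad n=\lfloor\log_2(T/R)\rfloor.$$

If $\bar\kappa\ge2^n$, then $V=\Omega(\ln^{-6}T)$. In this case it suffices that $\mathcal E_\infty\le\Delta$, which follows by letting $\gamma\to0$.

Otherwise apply Theorem 2 with $k=2$. Here $1-u=2(1-\bar\kappa^{-1/n})\ge1/n$, so for large $T$ the first term of the bound is at most $\Delta/T\le\Delta V$. For the second term, note that for all $N$ and $\kappa$,

$$\ln V_N(2^N,\kappa)=-2a+NG(a/N),\qquad a=\ln(2^N/\kappa),\qquad G(y)=\ln\big(1+(e^y-1)^2\big).$$

Both $G$ and $G'$ are bounded on $[0,\ln2]$. So this expression is Lipschitz in $(a,N)$ on the cone $0<a<N\ln2$. Passing from $(T,\kappa)$ to $(2^n,\bar\kappa)$ changes $a$ and $N$ by $O(\ln\ln T)$. Thus $V_n(2^n,\bar\kappa)=Ve^{O(\ln\ln T)}$. ∎

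*Proof of Corollary 2.* For (a), equations (3) and (5) give $V_{n+1}(T,\kappa)\ge2^{-n-1}\kappa/T$, so Theorem 1 gives the lower bound. Theorem 3 with $n=0$ gives the upper bound.

For (b), apply Theorem 1 with $N=n+1$. Apply Theorem 2 with $\lfloor\log_k(T/R)\rfloor$ layers, where $R$ and $\Lambda$ are as in the previous proof. In both cases the exponent in (3) is $(1+o(1))\log_kT$. By continuity and monotonicity of $A_k$, the pair $(k,u)$ in (3) converges to the pair in the statement. Both values of $V$ therefore equal

$$\left(B_k(u)/A_k(u)^2\right)^{(1+o(1))\log_kT}=T^{-\psi+o(1)}.$$

The first term in Theorem 2 is smaller than any power of $1/T$. ∎

### A.2 Proof of Theorem 4

*Proof of (a).* We use only the eigenvalue $\mu$. Define

$$s_n=-\ln p_n,\qquad y_n=k_{n+1}s_n,\qquad v_n=\frac{W_n}{1-p_n^2}=\tanh\frac{s_n}2\,\prod_{j\le n}\frac{b_j}{a_j^2}\le1.$$

Put $c_0=\min\{\Delta,\sigma^2\}/2$. By Lemma 5, checkpoint $(n,r)$ has loss at least

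$$c_0\left(p_n^{2r}+v_n(1-p_n^{2r})\right)\ge c_0\max\{e^{-2rs_n},v_n\}. \tag{13}$$

Let $U_n=-\ln v_n$ and $Z_n=\ln(K_nv_n/s_n)$. The first measures the accuracy available at level $n$, and the second measures how inefficiently that level uses its samples. Since $p_{n+1}\ge p_n^{k_{n+1}}$, we have $s_{n+1}\le y_n$. By (5),

$$U_{n+1}-U_n=\int_{s_{n+1}}^{y_n}\frac{ds}{\sinh s},\qquad Z_{n+1}-Z_n=\int_{s_{n+1}}^{y_n}\left(\frac1s-\frac1{\sinh s}\right)ds. \tag{14}$$

In particular, both sequences are nondecreasing.

Suppose that $\mathcal L(t)\le t^{-1}e^{cF(\ln t)}$ for some $c>0$ and all large $t$. We must show that $c\ge2\sqrt2$. Let $(n,r)=(n(t),r(t))$ be a best checkpoint at time $t$. By (13), $rs_n\ge(\frac12-o(1))\ln t$. Also $t\ge rK_n=rs_ne^{U_n+Z_n}$. For large $t$ we conclude that

$$U_n\ge\ln t-cF(\ln t)-O(1),\qquad U_n+Z_n\le\ln t,\qquad y_n\ge U_n/3. \tag{15}$$

The first inequality comes from (13). The last uses $y_n\ge rs_n$ and $U_n\le\ln t-Z_0$.

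Choose $t_1$ large, and let $t_{i+1}$ be the first time after $t_i$ with $U_{n(t_{i+1})}\ge U_{n(t_i)}+1$. Write $n_i=n(t_i)$, $u_i=U_{n_i}$ and $z_i=Z_{n_i}$. Then $n_{i+1}>n_i$. Applying (15) at times $t_{i+1}$ and $t_{i+1}-1$ gives

$$u_{i+1}+z_{i+1}\le\ln t_{i+1}\le u_i+cF(\ln t_{i+1})+O(1).$$

Hence $\ln t_{i+1}\sim u_i$, and

$$u_{i+1}-u_i+z_{i+1}\le(c+o(1))F(u_i). \tag{16}$$

Next we show that each of these improvements has a cost:

$$z_{i+1}-z_i\ge(1-o(1))\ln u_i. \tag{17}$$

Put $X=\ln u_i$, and consider the intervals $[s_{j+1},y_j]$ for $n_i\le j<n_{i+1}$.

Suppose first that they all lie in $[X,\infty)$. There, the ratio of the second integrand in (14) to the first is $(\sinh s)/s-1$, which is at least $X$ for large $i$. So $z_{i+1}-z_i\ge X(u_{i+1}-u_i)\ge X$.

Otherwise some $s_{j+1}$ is below $X$. Since $y_j\ge s_j$ for all $j$, the intervals then cover $[X,y_{n_i}]$, which contains $[X,u_i/3]$ by (15). The integral of $1/s-1/\sinh s$ over $[X,u_i/3]$ is $(1-o(1))\ln u_i$. This proves (17).

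Let $z=\liminf z_i/F(u_i)$. By (16) and (17), $z\in[0,c]$, $z_i\to\infty$, and

$$u_{i+1}-u_i\le(c-z+o(1))F(u_i).$$

The function $F$ is concave on $(1,\infty)$, and $F(s)F'(s)=(1+\ln s)/2$. Together with (17), this gives

$$F(u_{i+1})-F(u_i)\le\left(\frac{c-z}2+o(1)\right)\ln u_i\le\left(\frac{c-z}2+o(1)\right)(z_{i+1}-z_i).$$

Summing over $i$ yields $F(u_i)\le\big(\frac{c-z}2+o(1)\big)z_i$. Along a subsequence that attains the lower limit $z$, we obtain

$$1\le\frac{z(c-z)}2\le\frac{c^2}8.$$

Thus $c\ge2\sqrt2$. ∎

*Proof of (b).* Put $l_j=\ln K_j$, so that $l_j>e$ for $j\ge1$. We have $k_{j+1}\ge e^{\sqrt{2l_j}}\ge2l_j$ and $\ln k_{j+1}\le k_{j+1}/2$. Hence $l_{j+1}\le k_{j+1}$, and $\alpha_j\le1$ as required.

Let $h_j=k_{j+1}q_j(\mu)$. Then $h_0>0$, and for $j\ge1$,

$$h_j\ge l_{j+1}\left(1-e^{-h_{j-1}}\right)\ge\tfrac12l_{j+1}\min\{h_{j-1},1\}.$$

So $h_j$ grows geometrically until it exceeds $1$, and from then on $h_j\ge l_{j+1}/2$. For large $j$, checkpoint $(j,k_{j+1})$ therefore multiplies the initial loss by at most $e^{-2h_j}\le1/K_{j+1}$.

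By Lemma 6, the noise level is at most $\frac43(\sigma^2+\rho\Delta)$. By Lemma 5 and (6), the noise term of this checkpoint is

$$O(\alpha_1\cdots\alpha_j)=O\left(\frac{l_2\cdots l_{j+1}}{K_{j+1}}\right).$$

The checkpoint is used at times $K_{j+1}\le t<K_{j+2}$. If $E$ is its loss, then

$$\ln(tE)\le\ln k_{j+2}+\sum_{i=2}^{j+1}\ln l_i+O(1).$$

The first term is $(\sqrt2+o(1))F(l_{j+1})$. For the second, note that $l_i-l_{i-1}\sim\sqrt2F(l_{i-1})=o(l_{i-1})$. The identity $F(s)F'(s)=(1+\ln s)/2$ then gives

$$F(l_i)-F(l_{i-1})\sim\frac{\ln l_i}{\sqrt2}.$$

By telescoping, the second term is also $(\sqrt2+o(1))F(l_{j+1})$. Since $l_{j+1}\le\ln t$, we conclude that $\ln(tE)\le(2\sqrt2+o(1))F(\ln t)$. ∎
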